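# Beyond One Eigenvector at a Time: Determinants and Closed-Form Shrinkage of Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing formulas for nonlinear shrinkage examine the population covariance matrix along one sample eigenvector at a time, so they cannot handle losses that couple different eigenvectors. We compute the coupled quantities when dimension and sample size grow with $p/n\to c\in(0,1)$, the data are linear transformations of i.i.d. variables with twelve finite moments, and the population spectrum converges within a compact subset of $(0,\infty)$. The normalized log-determinant of the population matrix on any band of sample eigenvectors has an explicit limit involving only the sample spectrum. A companion formula determines the limiting spectrum of the estimation error of every positive, bounded, continuous shrinkage rule. From these results we obtain the optimal shrinkage in closed form for every Rényi divergence of order $\alpha\in(0,1)$, and for total variation on the exponential scale. Each Rényi estimator is computed by solving one linear system. For normal data, no rotation-equivariant density estimator, normal or not, has a smaller limiting loss.

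KEY WORDS: Hellinger affinity, nonlinear shrinkage, principal minors, random matrix theory.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

Stein (1986) proposed estimating a covariance matrix $\Sigma$ by keeping the sample eigenvectors $u_i$ and replacing the sample eigenvalues. Ledoit and Péché (2011) made this program explicit in large dimensions by finding the limiting behavior of $u_i'\gamma(\Sigma)u_i$ for a general function $\gamma$. Ledoit and Wolf (2019) turned these limits into optimal estimators for twelve losses and two infinite families of losses.

In all those problems, the best eigenvalue to attach to $u_i$ can be found without looking at the other eigenvectors. This fails for the basic measures of how well a fitted distribution can be told apart from the true one: Hellinger affinity, Rényi divergence, and total variation. Donoho et al. (2018) solve five losses based on statistical discrepancies in the spiked model. Four of them reappear in Ledoit and Wolf (2019) for a general spectrum. The missing one is the Hellinger (Bhattacharyya–Matusita) affinity. It depends on the whole matrix $(u_i'\Sigma u_j)$, whose diagonal is all that the Ledoit–Péché formula describes.

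This paper shows that the determinants of that matrix are as explicit as its diagonal. Under Assumptions 1–3 below, which include $p/n\to c<1$, we prove three things.

1. **Determinants.** We find the limit of the normalized log-determinant of $\Sigma$ on any band of sample eigenvectors, and that of $\Sigma^{-1}+b(S)$ for a positive function $b$ of the sample covariance matrix $S$. These limits determine the error spectrum of a continuous shrinkage rule.
2. **Shrinkage formulas.** We solve the Rényi losses of order $\alpha\in(0,1)$ and the total-variation exponent. The solutions form a path from the formula for Stein's loss to the formula for the Frobenius loss. Computing them requires a smoothing bandwidth but no estimate of the population eigenvalues.
3. **Optimality among all densities.** For normal data, these estimators remain optimal to first order among all rotation-equivariant estimators of the distribution.

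Recent refinements of nonlinear shrinkage concern local limits (Lin and Pan, 2026), fluctuations (Li et al., 2026), higher-order rules (Bodnar et al., 2026), and Bayes rules (Yekutieli et al., 2026), under quadratic or Stein-type losses. The work closest to ours is Couillet et al. (2019) and Tiomoko et al. (2019). They estimate distances between $\Sigma$ and another fixed matrix, including Rényi divergences, and the second paper minimizes such estimates numerically. Consistency for a fixed matrix does not cover a matrix built from the same sample. Bernard and Hruza (2024) give a general variational principle for sub-blocks of structured random matrices, whose input is an infinite family of cumulants. To our knowledge, the formulas below are new.

The proofs build on several known ideas. The starting point is the Stein–Haff identity (Haff, 1979; Stein, 1986), whose limit is a conjugate-variable relation in the sense of Voiculescu (1998). Février et al. (2024) treat shrinkage as a noncommutative conditional expectation. Our main observation is that this identity, applied to $(\Sigma^{-1}+b(S))^{-1}$, gives a closed equation that can be solved by the method of Carleman (1922).

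Section 2 studies finite samples, and Section 3 sets up the asymptotics. Sections 4, 5 and 6 present the three groups of results. Section 7 concludes. The asymptotic results are proved in the appendices.

## 2 Analysis in Finite Samples

### 2.1 Setup and Loss Functions

Let $Y$ be an $n\times p$ data matrix whose rows have mean zero and covariance matrix $\Sigma$, with eigenvalues $0<\tau_1\le\dots\le\tau_p$. Write $S:=Y'Y/n=\sum_i\lambda_iu_iu_i'$ with $\lambda_1\le\dots\le\lambda_p$. A *shrinkage estimator* has the form $D=\sum_i d_iu_iu_i'$ with all $d_i>0$.

Let $\nu_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For a density $q$ on $\mathbb R^p$, define
$$
L_\alpha(\Sigma,q):=-\frac2p\log\int\nu_\Sigma^\alpha\,q^{1-\alpha},\qquad
L_{\rm TV}(\Sigma,q):=-\frac2p\log\int\min(\nu_\Sigma,q).
$$
The Rényi divergence of order $\alpha$ is $pL_\alpha/(2-2\alpha)$. The Hellinger affinity is $e^{-pL_{1/2}/2}$, and the total variation distance is $1-e^{-pL_{\rm TV}/2}$. Clearly $L_{\rm TV}\ge L_\alpha$. When $q=\nu_D$ we write $D$ in place of $q$, and then
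$$
L_\alpha(\Sigma,D)=\frac1p\Big[\log\det\big(\alpha\Sigma^{-1}+(1-\alpha)D^{-1}\big)+\alpha\log\det\Sigma+(1-\alpha)\log\det D\Big].\tag{2.1}
$$
This is concave in $\alpha\in[0,1]$ and vanishes at both ends.

### 2.2 Finite-Sample Optimality

The finite-sample optimal (FSOPT) estimator chooses the $d_i$ with full knowledge of $\Sigma$.

**Proposition 2.1.**

*(a) For $\alpha\in(0,1)$, the loss (2.1) is convex in $(\log d_1,\dots,\log d_p)$ and attains its minimum. Every minimizer satisfies*
$$
d_i=u_i'\big(\alpha\Sigma^{-1}+(1-\alpha)D^{-1}\big)^{-1}u_i\in[\tau_1,\tau_p].\tag{2.2}
$$

*(b) $L_{\rm TV}(\Sigma,D)\le\max_\alpha L_\alpha(\Sigma,D)+C/\sqrt p$, where $C$ depends only on positive lower and upper bounds for the eigenvalues of $\Sigma^{-1}D$.*

**Proof.** (a) Expand the first determinant in (2.1) into principal minors in the basis $(u_i)$. It becomes a positive combination of exponentials of linear forms in the $\log d_i$, so it is log-convex. The loss is also the average of $\log(1-\alpha+\alpha\rho)-\alpha\log\rho\ge0$ over the eigenvalues $\rho$ of $\Sigma^{-1}D$, so it is coercive. With $R$ the inverse matrix in (2.2),
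$$
\frac{\partial L_\alpha}{\partial\log d_i}=\frac{1-\alpha}p\Big(1-\frac{u_i'Ru_i}{d_i}\Big).\tag{2.3}
$$
At a minimizer, $\Sigma^{-1}\succeq I/\tau_p$ therefore gives $1/d_i\ge\alpha/\tau_p+(1-\alpha)/d_i$, that is, $d_i\le\tau_p$. The lower bound is symmetric.

(b) This is the argument of Chernoff (1952). Suppose $D\ne\Sigma$ and let $\alpha$ be the maximizer. Under the normal density proportional to $\nu_\Sigma^\alpha\nu_D^{1-\alpha}$, the variable $\ell=\log(\nu_\Sigma/\nu_D)$ has mean zero and variance $O(p)$. Hence
$$\int\min(\nu_\Sigma,\nu_D)\ge e^{-pL_\alpha/2}\,\mathbb Ee^{-|\ell|}\ge e^{-pL_\alpha/2-O(\sqrt p)}.\qquad\blacksquare$$

The $p$ equations (2.2) are nonlinear, coupled, and depend on $\Sigma$. Section 5 replaces them by linear equations that depend only on the sample eigenvalues.

## 3 Large-Dimensional Asymptotic Framework

**Assumption 1 (Dimension).** $p<n$ and $p/n\to c\in(0,1)$.

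**Assumption 2 (Population).** The matrices $\Sigma_n$ are nonrandom. Their eigenvalues lie in a fixed interval $[\underline\tau,\overline\tau]\subset(0,\infty)$, and their empirical distributions $H_n$ converge weakly to $H$.

**Assumption 3 (Data).** $Y_n=X_n\Sigma_n^{1/2}$, where $X_n$ is the $n\times p$ corner of an infinite array of i.i.d. real variables with mean zero, variance one, and finite twelfth moment.

The empirical distribution $F_n$ of the sample eigenvalues then converges almost surely to a law $F$ with a continuous density $f$ (Silverstein, 1995; Silverstein and Choi, 1995). Let $[x_-,x_+]\subset(0,\infty)$ be the convex hull of its support. The support may have gaps.

For $k\in L^2(F)$ and almost every $x$, put
$$
\mathcal Hk(x):=\mathrm{PV}\!\int\frac{k(y)}{x-y}\,dF(y),\qquad
\breve m_k(x):=\lim_{\epsilon\downarrow0}\int\frac{k(y)\,dF(y)}{y-x-i\epsilon}=-\mathcal Hk(x)+i\pi k(x)f(x).
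$$
Thus $\breve m_1$ is the boundary value of the Stieltjes transform of $F$. Define
$$
\psi(x):=\frac{1-c}x+2c\,\mathcal H1(x),\qquad P_k(x):=\psi(x)+c\,\breve m_k(x).\tag{3.1}
$$
The function $\psi$ is continuous, and $1/\psi$ is the optimal shrinkage formula for Stein's loss (Ledoit and Wolf, 2018).

## 4 Determinants in the Sample Eigenbasis

For a measurable $k$ with values in $[0,1]$, define
$$
\boxed{\;M(k):=\frac1{\pi c}\,\mathrm{Im}\int_{x_-}^{x_+}\big(P_k\log P_k-P_k\big)\,dx\;}\tag{4.1}
$$
with $\arg P_k\in[0,\pi]$ and $0\log0=0$. This functional depends only on $F$ and $c$.

**Theorem 4.1 (Principal Minors).** *Suppose Assumptions 1–3 hold. Let $E$ be a finite union of intervals, and let the columns of $U_E$ be the sample eigenvectors with $\lambda_i\in E$. Then, almost surely,*
$$
\frac1p\log\det\big(U_E'\Sigma_n^{-1}U_E\big)\to M(\mathbb 1_E),\qquad
\frac1p\log\det\big(U_E'\Sigma_nU_E\big)\to M(\mathbb 1_{E^c})-M(1).
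$$
*In particular, $M(0)=0$ and $M(1)=-\int\log t\,dH(t)$.*

The second limit gives the out-of-sample generalized variance of a band of sample principal components. For a new normal observation, it also gives the mutual information per dimension between any two disjoint bands.

The next theorem allows the eigenvectors to carry arbitrary weights. Let $\mathrm{ent}(k):=-k\log k-(1-k)\log(1-k)$.

**Theorem 4.2 (Weighted Determinants).** *Suppose Assumptions 1–3 hold. Let $b:(0,\infty)\to(0,\infty)$ have finitely many discontinuities, with $b$ and $1/b$ locally bounded. Then, almost surely,*
$$
\frac1p\log\det\big(\Sigma_n^{-1}+b(S_n)\big)\to W(b):=\max_{0\le k\le1}\Big\{M(k)+\int\big[\mathrm{ent}(k)+(1-k)\log b\big]\,dF\Big\}.\tag{4.2}
$$
*The maximizer is unique up to $F$-null sets.*

**Corollary 4.3 (Error Spectrum).** *Suppose Assumptions 1–3 hold, and let $\varphi$ be positive, bounded and continuous. The eigenvalue distributions of $\Sigma_n^{-1}\varphi(S_n)$ and $\Sigma_n-\varphi(S_n)$ converge almost surely to compactly supported laws $G_1$ and $G_2$. These laws are determined by the following identities for all large $t$:*
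$$
\int\log(\rho+t)\,dG_1(\rho)=W\Big(\frac t\varphi\Big)+\int\log\varphi\,dF,
$$
$$
\int\log(\rho+t)\,dG_2(\rho)=W\Big(\frac1{t-\varphi}\Big)+\int\log(t-\varphi)\,dF-M(1).
$$

For example, the squared geodesic distance per dimension converges to $\int\log^2\rho\,dG_1$, and the nuclear-norm loss per dimension converges to $\int|\rho|\,dG_2$.

## 5 Asymptotically Optimal Shrinkage Estimators

### 5.1 Rényi Losses

Regard a number $\alpha$ as a constant function in (3.1) and (4.1), and set
$$
J(\alpha):=M(\alpha)-\alpha M(1).
$$

**Theorem 5.1 (Rényi).** *Suppose Assumptions 1–3 hold. For each $\alpha\in[0,1]$, the linear equation*
$$
\Big[\Big(1-\frac\alpha2\Big)\psi(x)+\frac\alpha2\,\frac{1-c}x\Big]\varphi(x)+c\alpha\,\mathcal H\varphi(x)=1\tag{5.1}
$$
*has a unique solution $\varphi_\alpha\in L^2(F)$. For $\alpha\in(0,1)$ it is given $F$-almost everywhere by*
$$
\boxed{\;\varphi_\alpha(x)=\frac1{|P_\alpha(x)|}\exp\Big\{\frac1\pi\,\mathrm{PV}\!\int_{x_-}^{x_+}\frac{\arg P_\alpha(y)}{y-x}\,dy\Big\}\;}\tag{5.2}
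$$
*and the loss $L_\alpha$ of the FSOPT estimator converges almost surely to $J(\alpha)$.*

The endpoints are the two classical formulas. Equation (5.1) gives $\varphi_0=1/\psi$. At the other end, $\varphi_1(x)=x/|1-c-cx\breve m_1(x)|^2$ is the Frobenius formula of Ledoit and Péché (2011).

**Remark 5.1.** The spiked model provides a check. If $H$ is the unit mass at one, the right side of (5.2) equals $(1+c\alpha\breve m_1)/(\psi+c\alpha\breve m_1)$ for $x>x_+$. A spike $\ell>1+\sqrt c$ produces a sample eigenvalue at $x=\ell+c\ell/(\ell-1)$. If $\vartheta$ is the limiting angle of its eigenvector, then
$$\psi(x)=\frac{\cos^2\vartheta}{\ell}+\sin^2\vartheta,\qquad c\,\breve m_1(x)=-\Big(1-\frac1\ell\Big)\sin^2\vartheta.$$
At $\alpha=1/2$ the formula becomes
$$
\frac{(1+\cos^2\vartheta)\ell+\sin^2\vartheta}{1+\cos^2\vartheta+\ell\sin^2\vartheta},
$$
which is the affinity shrinker of Donoho et al. (2018). Our theorems make no claim about individual spikes, since these do not affect a loss normalized by $p$.

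### 5.2 A Feasible Estimator

We discretize (5.1), smoothing the singular kernel in the spirit of Ledoit and Wolf (2022). For a bandwidth $h=h_n$, put
$$
K_{ij}:=\frac1n\,\frac{\lambda_i-\lambda_j}{(\lambda_i-\lambda_j)^2+h^2},\qquad
\widehat\psi_i:=\max\Big\{\frac{1-p/n}{\lambda_i}+2\sum_jK_{ij},\ \frac1{\lambda_p}\Big\}.
$$
Solve
$$
\Big[\Big(1-\frac\alpha2\Big)\widehat\psi_i+\frac\alpha2\,\frac{1-p/n}{\lambda_i}\Big]d_i+\alpha\sum_jK_{ij}d_j=1,\qquad i=1,\dots,p.\tag{5.3}
$$
Whenever $S_n$ is invertible, the matrix of this system is a positive diagonal matrix plus a skew-symmetric one, so it is invertible too. Let $\widehat d_i$ be the point of $[\lambda_1,\lambda_p]$ nearest to $d_i$, and set $\widehat S_n^\alpha:=\sum_i\widehat d_iu_iu_i'$.

Let $F^{(n)}$ be the law $F$ corresponding to $(H_n,p/n)$ in place of $(H,c)$, and let $\Delta_n:=\sup_x|F_n(x)-F^{(n)}(x)|$.

**Assumption 4 (Bandwidth).** $h_n\to0$ and $\Delta_nh_n^{-1}\log(1/h_n)\to0$ almost surely.

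Bai et al. (2012) prove that $\Delta_n=O(n^{-2/5+\epsilon})$ almost surely for every $\epsilon>0$ in this setting; eight moments suffice. So $h_n=n^{-1/3}$ is a valid choice.

**Theorem 5.2 (Attainment).** *Under Assumptions 1–4, $L_\alpha(\Sigma_n,\widehat S_n^\alpha)\to J(\alpha)$ almost surely for every $\alpha\in(0,1)$.*

### 5.3 Total Variation

The optimal estimator for total variation is the member of the Rényi path with the correct determinant. Let $\widehat\alpha$ be the smallest minimizer over $[0,1]$ of
$$
\Big|\frac1p\log\det\widehat S_n^\alpha-\widehat\ell_n\Big|,\qquad
\widehat\ell_n:=\frac1p\log\det S_n+1+\frac{n-p}p\log\Big(1-\frac pn\Big).
$$

**Theorem 5.3 (Total Variation).** *Under Assumptions 1–4, both $L_{\rm TV}(\Sigma_n,\widehat S_n^{\widehat\alpha})$ and the infimum of $L_{\rm TV}(\Sigma_n,D)$ over all $d_1,\dots,d_p>0$ converge almost surely to*
$$J^*:=\max_{0\le\alpha\le1}J(\alpha).$$

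## 6 Comparison with Arbitrary Density Estimators

The losses of Section 2 make sense for any estimated density. Bayes rules under such losses are power means of the model densities (Corcuera and Giummolè, 1999) and are generally not normal. Leaving the normal family nevertheless gains nothing to first order.

A density estimator is *rotation-equivariant* if rotating the observations rotates the estimated density in the same way.

**Theorem 6.1 (All Densities).** *Suppose Assumptions 1–3 hold and the data are normal. Let $\widehat q_n$ be any rotation-equivariant density estimator, possibly depending on the population eigenvalues. For all $\alpha\in(0,1)$ and $\epsilon>0$,*
$$
\mathbb P\big(L_\alpha(\Sigma_n,\widehat q_n)<J(\alpha)-\epsilon\big)\to0,\qquad
\mathbb P\big(L_{\rm TV}(\Sigma_n,\widehat q_n)<J^*-\epsilon\big)\to0.
$$
*The same holds without equivariance if the population eigenvectors are drawn from Haar measure.*

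Thus the largest overlap $\int\min(\nu_{\Sigma_n},\widehat q_n)$ that an equivariant method can achieve is $\exp\{-pJ^*/2+o_{\mathbb P}(p)\}$, and $\widehat S_n^{\widehat\alpha}$ achieves it.

## 7 Conclusion

For $p/n\to c<1$, the single functional (4.1) gives:

- the determinant of the population matrix on any band of sample eigenvectors;
- the limiting error spectrum of continuous shrinkage rules;
- the optimal Rényi and total-variation exponents, which for normal data cannot be improved by any equivariant density estimator.

Ledoit and Wolf (2019) ask whether shrinkage can be kept simple. For these losses it can: the optimal estimator comes from a linear system in the sample eigenvalues.

Two cases are not treated. When $p>n$, the null space of $S_n$ introduces a further unknown. When $\alpha>1$, the Rényi divergence can be infinite and is sensitive to extreme eigenvalues. Our optimality results are first-order asymptotic statements, and we have not studied finite-sample performance numerically.

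## References

Anderson, G. W., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81.

Aronszajn, N. and Donoghue, W. F. (1956). On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *Journal d'Analyse Mathématique*, 5.

Bai, Z. D., Hu, J., and Zhou, W. (2012). Convergence rates to the Marchenko–Pastur type distribution. *Stochastic Processes and their Applications*, 122.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, 21.

Bernard, D. and Hruza, L. (2024). Structured random matrices and cyclic cumulants: A free probability approach. *Random Matrices: Theory and Applications*, 13.

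Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, 46.

Bodnar, T., Derumigny, A., and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

Carleman, T. (1922). Sur la résolution de certaines équations intégrales. *Arkiv för Matematik, Astronomi och Fysik*, 16.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23.

Corcuera, J. M. and Giummolè, F. (1999). A generalized Bayes rule for prediction. *Scandinavian Journal of Statistics*, 26.

Couillet, R., Tiomoko, M., Zozor, S., and Moisan, E. (2019). Random matrix-improved estimation of covariance matrix distances. *Journal of Multivariate Analysis*, 174.

Donoho, D. L., Gavish, M., and Johnstone, I. M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Annals of Statistics*, 46.

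Février, M., Nica, A., and Szpojankowski, K. (2024). Free denoising via overlap measures and c-freeness techniques. arXiv:2412.20792.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis*, 9.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151.

Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli*, 24.

Ledoit, O. and Wolf, M. (2019). Shrinkage estimation of large covariance matrices: Keep it simple, statistician? Working Paper 327, Department of Economics, University of Zurich.

Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli*, 28.

Li, W., Li, Z., and Wang, Q. (2026). On eigenvector statistics of large-dimensional sample covariance matrices with applications. arXiv:2610.12928.

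Lin, Z. and Pan, G. (2026). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. *Annals of Statistics*, 54.

Shnirelman, A. I. (1974). Ergodic properties of eigenfunctions. *Uspekhi Matematicheskikh Nauk*, 29.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large-dimensional random matrices. *Journal of Multivariate Analysis*, 55.

Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large-dimensional random matrices. *Journal of Multivariate Analysis*, 54.

Stein, C. (1986). Lectures on the theory of estimation of many parameters. *Journal of Mathematical Sciences*, 34.

Tiomoko, M., Bouchard, F., Ginolhac, G., and Couillet, R. (2019). Random matrix improved covariance estimation for a large class of metrics. arXiv:1902.02554.

Voiculescu, D. (1998). The analogues of entropy and of Fisher's information measure in free probability theory V. *Inventiones Mathematicae*, 132.

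Yekutieli, D., Xiang, D., Wallin, J., and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.

## A The Limiting Model

Assumptions 1–3 hold throughout the appendices. Let $[t_-,t_+]$ be the convex hull of the support of $H$, and let $Z:=\{x>0:f(x)=0\}$.

### A.1 The Sample Spectral Density

**Lemma A.1.** *We have $f(y)\le C\,\mathrm{dist}(y,Z)^{1/3}$. The densities $f_n$ of $F^{(n)}$ are uniformly bounded and converge to $f$ in $L^2(dx)$.*

**Proof.** We use the following facts (Silverstein, 1995; Silverstein and Choi, 1995). The Stieltjes transform $m$ of $F$ extends continuously to $(0,\infty)$. For $z$ in the upper half-plane $\mathbb C^+$, the number $\omega(z):=z/(1-c-czm(z))$ is the only solution in $\mathbb C^+$ of
$$
z=\zeta(\omega):=\omega+c\,\omega\int\frac{t\,dH(t)}{\omega-t}.
$$
Where $f(x)>0$ we have $v:=\mathrm{Im}\,\omega(x)>0$, $\zeta(\omega(x))=x$, and $\pi cf=v/|\omega|^2$.

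Taking imaginary parts gives $c\int t^2|\omega-t|^{-2}dH=1$. Hence $|\omega-t|\le\sqrt c\,t$ for some $t$ in the support of $H$, so $(1-\sqrt c)\underline\tau\le|\omega|\le2\overline\tau$. This bounds $f$, and likewise $f_n$. Following Biane (1997), the Cauchy–Schwarz inequality gives
$$
\mathrm{Re}\,\zeta'(\omega)=2v^2c\int\frac{t^2\,dH}{|\omega-t|^4}\ge\frac{2v^2}{\overline\tau^2}.
$$
So $v^3$ is uniformly Lipschitz on the components of $\{f>0\}$. It vanishes at their endpoints, which proves the first claim.

Now fix $x$ with $f(x)>0$. The functions $\zeta_n$ for $(H_n,p/n)$ converge to $\zeta$ locally uniformly on $\mathbb C^+$. By Rouché's theorem, any small disc around $\omega(x)$ contains a solution of $\zeta_n(\omega)=x+i\epsilon$ for all large $n$ and small $\epsilon>0$. Uniqueness gives $\omega_n(x)\to\omega(x)$, hence $f_n(x)\to f(x)$. Therefore $\int|f_n-f|=2\int(f-f_n)_+\to0$, and boundedness gives convergence in $L^2$. ■

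Since $f$ is bounded, $\mathcal H$ is a bounded skew-adjoint operator on $L^2(F)$.

### A.2 The Stein–Haff Identity

Write $\Omega_n:=\Sigma_n^{-1}$. Almost surely, the spectrum of $S_n$ eventually lies in a fixed compact subinterval of $(0,\infty)$ (Bai and Yin, 1993).

The normalized trace of each polynomial in $(\Omega_n,S_n)$ converges almost surely to a limit depending only on $H$ and $c$. For bounded entries, embed $X_n$ as the off-diagonal block of a Wigner matrix. The claim then follows from the almost sure asymptotic freeness of Wigner matrices and bounded deterministic matrices (Anderson et al., 2010, Theorem 5.4.5). For general entries, truncate and standardize. By the Bai–Yin bound, this changes $X_n/\sqrt n$ by an arbitrarily small amount in operator norm.

We represent the limits by positive invertible elements $\Omega$ and $s$ generating a von Neumann algebra with a faithful trace $\mathrm{tr}$, where $\mathrm{tr}\,1=1$. The laws of $\Omega^{-1}$ and $s$ are $H$ and $F$. By polynomial approximation, convergence extends to all expressions built with continuous functions, on a single event of probability one.

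Let $\mathsf EA\in L^\infty(F)$ denote the conditional expectation of $A$ given $s$, defined by
$$\mathrm{tr}(\chi(s)A)=\int\chi\,\mathsf EA\,dF\quad\text{for all bounded }\chi.$$
The map $\mathsf E$ preserves order and is an orthogonal projection for the norm $\|A\|_2=\mathrm{tr}(A^*A)^{1/2}$.

For a monomial $T$ in $\Omega$ and $s$, let $\partial T:=\sum T_1\otimes T_2$, summed over the factorizations $T=T_1sT_2$. Extend $\partial$ linearly.

**Lemma A.2.** *For every polynomial $T$,*
$$
\mathrm{tr}(\Omega T)=(1-c)\,\mathrm{tr}(s^{-1}T)+c\,(\mathrm{tr}\otimes\mathrm{tr})(\partial T).\tag{A.1}
$$
*The identity remains valid if $T$ also contains factors $e^{its}$ or $B^{-1}$, with $B$ a positive invertible polynomial, under the rules*
$$\partial e^{its}=i\int_0^te^{irs}\otimes e^{i(t-r)s}\,dr,\qquad\partial B^{-1}=-(B^{-1}\otimes1)\,\partial B\,(1\otimes B^{-1}).$$

**Proof.** The limit does not depend on the entry distribution, so take normal data. Gaussian integration by parts in each row of $Y_n$ gives
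$$
\mathbb E\,\mathrm{Tr}(\Omega_nS_nT)=\mathbb E\,\mathrm{Tr}\,T+\frac1n\sum\mathbb E\big[\mathrm{Tr}(S_nT_1)\,\mathrm{Tr}\,T_2+\mathrm{Tr}(S_nT_1T_2')\big].
$$
All moments of $\|S_n\|$ are bounded. Dividing by $p$ and passing to the limit,
$$
\mathrm{tr}(\Omega sT)=\mathrm{tr}\,T+c\sum\mathrm{tr}(sT_1)\,\mathrm{tr}\,T_2.\tag{A.2}
$$
The exponential series and the series $B^{-1}=\sum_j(a-B)^j/a^{j+1}$, with $a=\|B\|$, converge absolutely in norm. Their termwise images under $\partial$ converge absolutely in the projective tensor norm. So (A.2) extends to these factors. Replacing $T$ by $s^{-1}T$ gives (A.1). ■

Taking $T$ to be a polynomial in $s$ shows that $\mathsf E\Omega=\psi$. Taking $T$ to be a function of $\Omega$ in (A.2) shows that $\mathrm{tr}(s\chi(\Omega))=\mathrm{tr}(\Omega^{-1}\chi(\Omega))$ for all continuous $\chi$. Consequently,
$$
1/t_+\le\psi\le1/t_-\quad F\text{-a.e.},\qquad[t_-,t_+]\subset[x_-,x_+].\tag{A.3}
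$$

### A.3 A Closed Equation

**Proposition A.3.** *Let $b\ge0$ be bounded and measurable. Put $g:=\mathsf E(\Omega+b(s))^{-1}$ and $k:=1-bg$. Then, $F$-almost everywhere,*
$$
k\,(1+c\,\breve m_g)=g\,P_k,\qquad\frac1{t_+}\le\frac kg\le\frac1{t_-}.\tag{A.4}
$$

**Proof.** The bounds follow from $(1/t_-+b)^{-1}\le g\le(1/t_++b)^{-1}$. The imaginary parts of the two sides of the equation agree by definition.

For the real parts, first let $b$ be a polynomial that is nonnegative on the support of $F$. Apply (A.1) to $T=\chi(s)(\Omega+b(s))^{-1}$, with $\chi$ a polynomial. The left side is $\int\chi k\,dF$, and
$$
(\mathrm{tr}\otimes\mathrm{tr})(\partial T)=\iint\Big[\frac{\chi(x)-\chi(y)}{x-y}\,g(y)-\chi(x)g(x)\,\frac{b(x)-b(y)}{x-y}\,g(y)\Big]dF(x)\,dF(y).
$$
The first term equals $\int\chi\,(\mathcal Hg+g\mathcal H1)\,dF$. Because $bg=1-k$, the second term, including its sign, equals $\int\chi\,[g\mathcal H(1-k)-(1-k)\mathcal Hg]\,dF$. Since $\chi$ is arbitrary,
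$$
k\,(1-c\,\mathcal Hg)=g\,(\psi-c\,\mathcal Hk).\tag{A.5}
$$
For general $b$, approximate it boundedly in $L^2(F)$ by such polynomials. The resolvent identity shows that $g$ and $k$ converge boundedly in $L^2(F)$, so (A.5) passes to the limit. ■

### A.4 Diagonal Entries

The FSOPT eigenvalues need not vary smoothly with $\lambda_i$. The next lemma controls this freedom by time averaging, as in Shnirelman (1974).

**Lemma A.4.** *Let $A_n$ be a fixed expression in $\Omega_n$ and $S_n$ built with continuous functions, and let $A$ be its limit. Then, almost surely,*
$$\limsup_n\frac1p\sum_i|u_i'A_nu_i|^2\le\|\mathsf EA\|_2^2.$$

**Proof.** Let $\gamma_t(A):=e^{its}Ae^{-its}$. By the mean ergodic theorem, the time averages of $\gamma_t$ converge strongly to the orthogonal projection $\Pi$ onto its fixed vectors. The corresponding time average of $A_n$ has the same diagonal as $A_n$ in the basis $(u_i)$. The limit superior is therefore at most $\|\Pi A\|_2^2$.

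It remains to show that $\Pi=\mathsf E$. The projection $\Pi$ fixes $L^2(F)$ and commutes with multiplication by functions of $s$. So it suffices to show that $\Pi$ maps each monomial into $L^2(F)$. We use induction on the number of factors $\Omega$; the case of none is trivial. For the induction step it suffices to treat $A\Omega$, where $A$ is a monomial already covered.

Apply (A.1) to $T=\gamma_t(B)A$, with $B$ any polynomial. The four factors of $T$ contribute
$$
\begin{aligned}
(\mathrm{tr}\otimes\mathrm{tr})(\partial T)={}&\mathrm{tr}\big(\gamma_t(B)A\rho_t(s)\big)+\sum\mathrm{tr}(e^{its}B_1)\,\mathrm{tr}(B_2e^{-its}A)\\
&+\mathrm{tr}\big(B\xi_t(s)\big)+\sum\mathrm{tr}\big(\gamma_t(B)A_1\big)\,\mathrm{tr}A_2,
\end{aligned}
$$
where
$$\rho_t(x):=i\int_0^t\mathrm{tr}(e^{irs})\,e^{-irx}dr,\qquad\xi_t(x):=-i\int_0^t\mathrm{tr}(e^{-irs}A)\,e^{irx}dr.$$
Both $f$ and $f\,\mathsf EA$ lie in $L^2(dx)$. By Plancherel's theorem, $\rho_t$ and $\xi_t$ converge in $L^2(dx)$ as $t\to\infty$, hence in $L^2(F)$, to some $\rho$ and $\xi$. The second contribution tends to zero by the Riemann–Lebesgue lemma. Averaging over $t$, and using that $B$ is arbitrary, we obtain
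$$
\Pi(A\Omega)=\Pi(A)\big[(1-c)s^{-1}+c\rho(s)\big]+c\,\xi(s)+c\sum\Pi(A_1)\,\mathrm{tr}A_2.
$$
The right side lies in $L^2(F)$ by the induction hypothesis. ■

## B Proofs of the Results in Section 4

### B.1 Solving the Equation

With $b,g,k$ as in Proposition A.3, let
$$N(z):=1+c\int\frac{g(y)\,dF(y)}{y-z}.$$
This function maps $\mathbb C^+$ to itself. Its boundary values $N(x)=1+c\breve m_g(x)$ are therefore nonzero almost everywhere.

**Lemma B.1.** *Let $\eta:=\pi^{-1}\arg P_k$ on $[x_-,x_+]$ and $\eta:=0$ elsewhere. Then, almost everywhere,*
$$
\arg N=\pi\eta,\qquad\log|N(x)|=\mathrm{PV}\!\int\frac{\eta(y)}{y-x}\,dy.\tag{B.1}
$$
*Moreover, $\int\eta\,dx=c\int g\,dF$.*

**Proof.** On $\{f>0\}$, the arguments of $N$ and $P_k$ agree by (A.4). We must show that their signs agree on $Z$, where both are real.

Let $e\in Z$ and let $\chi$ be bounded. By Lemma A.1, the integral $\mathcal H\chi(e)$ converges absolutely. Split $\chi f$ into its parts inside and outside $[e-2\delta,e+2\delta]$.

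- The transform of the outer part varies by $O(\delta^{1/3})$ on $[e-\delta,e+\delta]$.
- The transform of the inner part has squared $L^2(dx)$ norm $O(\delta^{5/3})$, and is $O(\delta^{1/3})$ at each point of $Z\cap[e-\delta,e+\delta]$.

Hence the restriction of $\mathcal H\chi$ to $Z$ is continuous, and
$$
\frac1\delta\int_{e-\delta}^{e+\delta}|\mathcal H\chi(x)-\mathcal H\chi(e)|^2dx\to0.
$$
Apply this to $\mathrm{Re}\,N=1-c\mathcal Hg$ and $\mathrm{Re}\,P_k=(1-c)/x+c\mathcal H(2-k)$. At any endpoint $e$ of a component of $\{f>0\}$, equation (A.4) then gives $P_k(e)=rN(e)$ for some $r\in[1/t_+,1/t_-]$. Such endpoints are dense in the boundary of $Z$ in $(0,\infty)$. By continuity, the signs agree on that whole boundary.

The rest of $Z\cap[x_-,x_+]$ consists of open intervals. On each of them $N$ increases and $P_k$ decreases, continuously up to the endpoints. If $N(x)<0$, then $N$ is negative at the left endpoint. So is $P_k$, and therefore $P_k(x)<0$. If $N(x)>0$, the right endpoint gives $P_k(x)>0$ in the same way.

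Finally, $P_k(x_+)>0$ implies $N(x_+)>0$, so $N>0$ to the right of $x_+$. To the left of $x_-$ we have $N>1$. This proves $\arg N=\pi\eta$.

Since $N(\infty)=1$, the exponential representation of analytic self-maps of $\mathbb C^+$ (Aronszajn and Donoghue, 1956) gives $N(z)=\exp\int\eta(y)(y-z)^{-1}dy$. Taking boundary values and expanding at infinity gives the remaining claims. ■

### B.2 Proof of Theorem 4.2

For continuous $b$, the left side of (4.2) converges to $\widetilde W(b):=\mathrm{tr}\log(\Omega+b(s))$. The same holds with finitely many discontinuities, by monotonicity in $b$ and because $F$ has no atoms. We show that $\widetilde W(b)=W(b)$ for every measurable $b$ such that $b$ and $1/b$ are bounded on the support of $F$.

Let $g,k_b,N,\eta$ be the objects associated with $b$, and let $k$ be any competitor in (4.2). Write $P_k=a+iv$, so that $a=\psi-c\mathcal Hk$ and $v=\pi ckf$. For $v>0$, the function $\theta\mapsto a\theta-v\log\sin\theta$ is minimized on $(0,\pi)$ at $\theta=\arg P_k$. Therefore
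$$
\mathrm{Im}(P_k\log P_k-P_k)\le a\theta+v\log\frac v{\sin\theta}-v,
$$
with equality at $\theta=\arg P_k$. For $v=0$ the same holds for all $\theta\in[0,\pi]$, with the terms in $v$ omitted.

Choose $\theta=\pi\eta$. On $\{f>0\}$ we have $\sin\theta=\pi cgf/|N|$. Integration gives
$$
M(k)\le\int k\Big(\log\frac kg-1\Big)dF+\int k\log|N|\,dF-\int\eta\,\mathcal Hk\,dx+\frac1c\int\psi\eta\,dx.
$$
By Lemma B.1, equality holds at $k=k_b$. The two middle terms cancel, by (B.1) and the skew-adjointness of the Hilbert transform on $L^2(dx)$.

With $j=1-k$, the objective in (4.2) is thus at most
$$
\int\Big(j\log\frac{bg}j+j-1-\log g\Big)dF+\frac1c\int\psi\eta\,dx.
$$
Now $j\log(bg/j)+j\le bg$, with equality only at $j=bg$, that is, at $k=k_b$. So $k_b$ is the unique maximizer, and
$$
W(b)=\int(bg-1-\log g)\,dF+\frac1c\int\psi\eta\,dx.\tag{B.2}
$$

Consider $b_t:=e^tb$. The function $t\mapsto W(b_t)$ is a maximum of affine functions. The maximizing one has slope $\int(1-k_{b_t})\,dF$, which is continuous in $t$ and is therefore the derivative. This is also the derivative of $\widetilde W(b_t)$. So $W(b_t)-\widetilde W(b_t)$ is constant.

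As $t\to\infty$, we have $b_tg\to1$ uniformly and $\int\eta\,dx=c\int g\,dF\to0$. By (B.2), $W(b_t)=\int\log b_t\,dF+o(1)$. The same is true of $\widetilde W(b_t)$, so the constant is zero. ■

### B.3 Proofs of Theorem 4.1 and Corollary 4.3

Let $b_t$ equal $1/t$ on $E$ and $t$ off $E$. A Schur complement gives, uniformly in $n$,
$$
\frac1p\log\det\big(\Omega_n+b_t(S_n)\big)-F_n(E^c)\log t=\frac1p\log\det(U_E'\Omega_nU_E)+O(1/t).
$$
By Theorem 4.2, the left side converges to
$$
\max_k\Big\{M(k)+\int\mathrm{ent}(k)\,dF-\log t\int|k-\mathbb 1_E|\,dF\Big\}.
$$
The map $k\mapsto P_k$ is continuous from $L^2(F)$ to $L^2[x_-,x_+]$. The integrand of (4.1) is continuous in $P_k$ and grows subquadratically. Hence $M$ is bounded and $L^1(F)$-continuous on $\{0\le k\le1\}$, and the maximum tends to $M(\mathbb 1_E)$ as $t\to\infty$. The second limit in Theorem 4.1 follows from Jacobi's identity
$$\det(U_E'\Sigma_nU_E)=\det\Sigma_n\cdot\det(U_{E^c}'\Omega_nU_{E^c}).$$

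For the corollary, put $D=\varphi(S_n)$ and apply Theorem 4.2 to the factorizations
$$\Omega_nD+t=(\Omega_n+tD^{-1})D,\qquad\Sigma_n-D+t=\Sigma_n\big(\Omega_n+(t-D)^{-1}\big)(t-D).$$
The eigenvalues are eventually bounded, and the transforms for large $t$ determine all moments. So all subsequential limits coincide. ■

## C Proofs of the Results in Section 5

For $\varphi$ with values in $[t_-,t_+]$ and $\beta\in[0,1]$, define
$$
\mathcal L_\beta(\varphi):=\mathrm{tr}\log\Big(\beta\Omega+\frac{1-\beta}{\varphi(s)}\Big)+\beta\int\log t\,dH+(1-\beta)\int\log\varphi\,dF.
$$
This is jointly continuous in $\beta$ and $\varphi\in L^2(F)$. For continuous $\varphi$ it is the limit of $L_\beta(\Sigma_n,\varphi(S_n))$.

### C.1 Proof of Theorem 5.1

Write (5.1) as $T_\alpha\varphi=1$. By (A.3), the multiplier in brackets is at least $(1-c)/x_+$. Since $\mathcal H$ is bounded and skew-adjoint, $T_\alpha$ is invertible with $\|T_\alpha^{-1}\|\le x_+/(1-c)$. So $\varphi_\alpha$ exists, is unique, and depends continuously on $\alpha\in[0,1]$ in $L^2(F)$. Taking $b=0$ in (A.5) shows that $\varphi_1=\mathsf E\,\Omega^{-1}$, which is the Ledoit–Péché function.

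Let $\alpha\in(0,1)$. The map
$$
\Psi(\varphi):=\mathsf E\Big(\alpha\Omega+\frac{1-\alpha}{\varphi(s)}\Big)^{-1}
$$
is increasing and $L^2$-continuous on the functions with values in $[t_-,t_+]$, and it maps that set into itself. Its iterates from the constant $t_+$ decrease to a fixed point $\varphi$.

For $b=(1-\alpha)/(\alpha\varphi)$ we have $g=\alpha\varphi$ and $k\equiv\alpha$. Equation (A.5) then becomes (5.1), so $\varphi=\varphi_\alpha$. In particular $t_-\le\varphi_\alpha\le t_+$. By (A.4), $\varphi_\alpha=|N|/|P_\alpha|$, and (B.1) gives (5.2).

Evaluating (4.2) at its maximizer $k\equiv\alpha$ gives
$$W(b)=M(\alpha)-\log\alpha-(1-\alpha)\int\log\varphi_\alpha\,dF.$$
Therefore
$$
\mathcal L_\alpha(\varphi_\alpha)=J(\alpha).\tag{C.1}
$$
Both sides vanish at $\alpha=0$ and $\alpha=1$, so (C.1) holds on $[0,1]$.

Let $\chi$ be continuous with values in $[t_-,t_+]$. The FSOPT loss is at most $L_\alpha(\Sigma_n,\chi(S_n))$. Put $R_n=(\alpha\Omega_n+(1-\alpha)\chi(S_n)^{-1})^{-1}$. By convexity, (2.2) and (2.3), the FSOPT loss is at least
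$$
L_\alpha(\Sigma_n,\chi(S_n))-C\Big[\frac1p\sum_i\big(u_i'(R_n-\chi(S_n))u_i\big)^2\Big]^{1/2}.
$$
By Lemma A.4, all its limit points lie between $\mathcal L_\alpha(\chi)-C\|\Psi(\chi)-\chi\|_2$ and $\mathcal L_\alpha(\chi)$. Let $\chi\to\varphi_\alpha$ in $L^2(F)$ and use (C.1). ■

### C.2 Proof of Theorem 5.2

For $d\in\mathbb R^p$, let $|d|_p^2:=p^{-1}\sum d_i^2$, and write $\chi(\lambda)$ for the vector $(\chi(\lambda_i))$. Say that a sequence of vectors $d$ *tracks* $\varphi\in L^2(F)$ if
$$\limsup_n|d-\chi(\lambda)|_p\le\|\varphi-\chi\|_2\quad\text{for every continuous }\chi.$$
By the triangle inequality, it suffices that the left side tend to zero along one sequence $\chi\to\varphi$. Tracking is preserved by sums, by Lipschitz maps, and by multiplication by continuous functions of $\lambda_i$.

We claim that $K\chi(\lambda)$ tracks $c\mathcal H\chi$ for every polynomial $\chi$. Put $\kappa(x):=x/(x^2+h^2)$. For any polynomial $w$,
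$$
|K\chi(\lambda)-w(\lambda)|_p^2=\int\Big(\frac pn\,\kappa*(\chi F_n)-w\Big)^2dF_n.
$$
We replace both occurrences of $F_n$ by $F^{(n)}$. All measures involved eventually live on one compact interval.

- Since $\|\kappa'\|_{L^1}=O(1/h)$, the inner replacement changes the convolution by $O(\Delta_n/h)$ uniformly.
- The function $\kappa*(\chi f_n)$ is $O(\log(1/h))$ and has derivative $O(1/h)$. So the outer replacement costs $O(\Delta_nh^{-1}\log(1/h))$.

Convolution with $\kappa$ has norm at most $\pi$ on $L^2(dx)$ and converges strongly to the principal-value convolution with $1/x$. By Lemma A.1, the expression converges to $\|c\mathcal H\chi-w\|_2^2$. This proves the claim.

We have $\limsup1/\lambda_p\le1/x_+\le\psi$ by (A.3), so $\widehat\psi$ tracks $\psi$. Let $\alpha_n\to\alpha\in[0,1]$, and let $\widehat T$ be the matrix of (5.3) at $\alpha_n$. Then $\widehat T\chi(\lambda)$ tracks $T_\alpha\chi$. Skew-symmetry of $K$ gives $\|\widehat T^{-1}\|\le\lambda_p/(1-p/n)$. The solution $d$ of (5.3) therefore satisfies
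$$
\limsup_n|d-\chi(\lambda)|_p\le C\|1-T_\alpha\chi\|_2\le C'\|\varphi_\alpha-\chi\|_2.
$$
So $d$ tracks $\varphi_\alpha$. So does $\widehat d$, because $\varphi_\alpha$ has values in $[t_-,t_+]\subset[x_-,x_+]$.

When the $d_i$ stay in a compact subset of $(0,\infty)$, the loss $L_\beta$ is uniformly Lipschitz in $\beta$ and in $d$ for the norm $|\cdot|_p$. Hence, on one event of probability one and for every sequence $\alpha_n\to\alpha$,
$$
\sup_\beta\big|L_\beta(\Sigma_n,\widehat S_n^{\alpha_n})-\mathcal L_\beta(\varphi_\alpha)\big|\to0,\qquad
\frac1p\log\det\widehat S_n^{\alpha_n}\to\int\log\varphi_\alpha\,dF.\tag{C.2}
$$
Together with (C.1), this proves the theorem. ■

### C.3 Proof of Theorem 5.3

Let $\alpha\in(0,1)$ and $R=(\alpha\Omega+(1-\alpha)/\varphi_\alpha(s))^{-1}$. The fixed-point equation gives $\mathrm{tr}(R/\varphi_\alpha(s))=1$, and hence $\mathrm{tr}(R\Omega)=1$. Therefore
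$$
\frac{\partial}{\partial\beta}\mathcal L_\beta(\varphi_\alpha)\Big|_{\beta=\alpha}=\int\log t\,dH-\int\log\varphi_\alpha\,dF=:\delta(\alpha).
$$
By continuity, this also holds at the endpoints.

The function $\beta\mapsto\mathcal L_\beta(\varphi)$ is concave and vanishes at $0$ and $1$. So $\delta(0)\ge0\ge\delta(1)$, and $\delta$ has a zero. At any zero $\alpha^*$, concavity and the optimality proved in C.1 give
$$
J(\beta)\le\mathcal L_\beta(\varphi_{\alpha^*})\le\mathcal L_{\alpha^*}(\varphi_{\alpha^*})=J(\alpha^*)\quad\text{for all }\beta.
$$
Thus $\max_\beta\mathcal L_\beta(\varphi_{\alpha^*})=J^*$.

The mean logarithm under the Marchenko–Pastur law is $-1-c^{-1}(1-c)\log(1-c)$, so $\widehat\ell_n\to\int\log t\,dH$. By (C.2), every limit point of $\widehat\alpha$ is a zero of $\delta$. Then (C.2) and Proposition 2.1(b) give $L_{\rm TV}(\Sigma_n,\widehat S_n^{\widehat\alpha})\to J^*$. The lower bound for the infimum follows from $L_{\rm TV}\ge L_\alpha$ and Theorem 5.1. ■

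## D Proof of Theorem 6.1

Let $\Sigma=V\mathrm{Diag}(\tau_1,\dots,\tau_p)V'$ with $V$ Haar distributed. The law of the loss of an equivariant estimator does not depend on $V$, so it suffices to treat this case. The statement about $L_{\rm TV}$ follows from the one about $L_\alpha$. Fix $\alpha$ and put $J=J(\alpha)$.

Define
$$G(y):=\mathbb E[\nu_\Sigma(y)^\alpha\mid Y],\qquad \Phi(A):=-\frac2n\log\int e^{-n\,\mathrm{Tr}(A\Sigma^{-1})/2}\,dV.$$
For any density estimator $q$,
$$\mathbb E\big[e^{-pL_\alpha(\Sigma,q)/2}\mid Y\big]=\int Gq^{1-\alpha}.$$
By Bayes' formula, $\log G(y)=-\frac n2\Phi(S+\alpha yy'/n)$ up to a term free of $y$.

Fix $\delta\in(0,1)$ and divide $[0,B\delta)$ into $B=\lceil5\overline\tau/\delta\rceil$ intervals of length $\delta$. We work on the event $\lambda_p<B\delta$, whose probability tends to one. The corresponding spectral subspaces of $S$ are called *blocks*.

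**Step 1: $G$ is nearly invariant under rotations within blocks.** Let $O$ be an orthogonal matrix preserving each block. We show that
$$
|\log G(Oy)-\log G(y)|\le2\sqrt{n\delta}\,|y|/\underline\tau.\tag{D.1}
$$

As a function of the eigenvalues of $A$, $\Phi$ is symmetric and concave, with partial derivatives in $[0,1/\underline\tau]$. At an increasingly sorted vector these derivatives are therefore nonincreasing in the index. Summation by parts gives, for sorted $\mu$ and $\tilde\mu$,
$$
|\Phi(\mu)-\Phi(\tilde\mu)|\le\frac1{\underline\tau}\max_l\Big|\sum_{i\le l}(\mu_i-\tilde\mu_i)\Big|.
$$
Put $z=\sqrt{\alpha/n}\,y$. Let $\mu$ and $\tilde\mu$ be the spectra of $S+zz'$ and $O'SO+zz'$; the latter is also the spectrum of $S+Ozz'O'$. They have the same sum. The sum of the $l$ largest $\mu_i$ equals $\min_t\{lt+\sum_i(\mu_i-t)_+\}$. So it suffices to bound $|\sum(\mu_i-t)_+-\sum(\tilde\mu_i-t)_+|$ uniformly in $t$.

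Let $\xi'$ be the distribution function of $\mathcal N(t,\sigma^2)$, with antiderivative $\xi$. For $A=S$ or $A=O'SO$,
$$
\mathrm{Tr}\,\xi(A+zz')-\mathrm{Tr}\,\xi(A)=\int_0^1z'\xi'(A+rzz')z\,dr.
$$
By interlacing, replacing $\xi$ by $(\cdot-t)_+$ changes the left side by at most $\|\xi'-\mathbb 1_{(t,\infty)}\|_{L^1}\le\sigma$. Fourier inversion and $\|e^{irA}-e^{ir\tilde A}\|\le|r|\,\|A-\tilde A\|$ show that $\xi'$ is $1/\sigma$-Lipschitz in operator norm.

The two choices of $A$ have the same spectrum and differ by at most $\delta$ in norm. The required difference is thus at most $2\sigma+|z|^2\delta/\sigma$. Taking $\sigma=|z|\sqrt\delta$ proves (D.1).

**Step 2: Reduction to polynomially many normal densities.** By Hölder's inequality and a chi-square tail bound, there is a constant $\rho$, independent of $\delta$, such that
$$\int_{|y|^2>\rho p}\nu_\Sigma^\alpha\,q^{1-\alpha}\le e^{-pJ/2}\quad\text{for every density }q.$$

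Let $p_j$ be the dimension of block $j$ and $y_j$ the projection of $y$ on it. For a vector $\ell$ of positive integers, define the cell
$$
\Gamma_\ell:=\{y:(\ell_j-1)\delta p_j\le|y_j|^2<\ell_j\delta p_j\text{ for all }j\text{ with }p_j>0\}.
$$
The ball $|y|^2\le\rho p$ is covered by cells that meet it and have labels in the nonrandom set $\mathcal I=\{1,\dots,\lceil\rho p/\delta\rceil+1\}^B$. This set has polynomial size.

After a rotation within blocks, two points of one cell are at distance at most $\sqrt{\delta p}$. Also $|\nabla\log G(y)|\le|y|/\underline\tau$. With (D.1), this shows that $\log G$ varies by at most $C_1\sqrt\delta\,p$ on each cell meeting the ball, where $C_1$ does not depend on $\delta$.

Let $D_\ell$ be the shrinkage estimator with eigenvalue $\ell_j\delta$ on block $j$. On $\Gamma_\ell$, its density is at least $\prod_j(2\pi e\ell_j\delta)^{-p_j/2}$. By Stirling's formula, the $j$th shell has volume at least $(2\pi e\ell_j\delta)^{p_j/2}/(6\ell_j\sqrt{p_j})$. Hence $|\Gamma_\ell|\inf_{\Gamma_\ell}\nu_{D_\ell}\ge p^{-C_2}$ for large $p$, with $C_2$ depending on $\delta$. Hölder's inequality gives
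$$
\int_{\Gamma_\ell}Gq^{1-\alpha}\le|\Gamma_\ell|^\alpha\sup_{\Gamma_\ell}G\le p^{C_2}e^{C_1\sqrt\delta\,p}\int G\,\nu_{D_\ell}^{1-\alpha}.
$$
Summing over cells,
$$
\mathbb E\big[e^{-pL_\alpha(\Sigma,\widehat q_n)/2}\mid Y\big]\le e^{-pJ/2}+p^{C_2}e^{C_1\sqrt\delta\,p}\sum_{\ell\in\mathcal I}\mathbb E\big[e^{-pL_\alpha(\Sigma,D_\ell)/2}\mid Y\big].\tag{D.2}
$$

**Step 3: Concentration.** The matrix $D_\ell^{-1}$ is a step function of $S$ with values in $(0,1/\delta]$. Interpolate this function linearly within distance $\gamma$ of its jumps, extend it as a constant on the right, and call the result $\beta_\ell$. Put
$$\Xi_\ell:=\log\det\big(\alpha\Sigma^{-1}+(1-\alpha)\beta_\ell(S)\big).$$
Each sample eigenvalue within $\gamma$ of a multiple of $\delta$ changes the log-determinant by at most $\log(1+\overline\tau/(\alpha\delta))$. Since $F$ has no atoms, we can fix $\gamma$ so small that these changes total at most $\delta p/2$, for all $\ell$, on an event $\mathcal E_n$. This event depends only on the sample eigenvalues, includes the condition $\lambda_p<B\delta$, and has probability tending to one.

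As a function of $X_n$ in the Frobenius norm, $\Xi_\ell$ has a Lipschitz constant bounded uniformly in $n$, $\ell$ and $V$. Indeed:

- $X_n\mapsto S^{1/2}$ is $O(n^{-1/2})$-Lipschitz (Araki and Yamagami, 1981);
- the scalar function $x\mapsto\beta_\ell(x^2)$ is uniformly Lipschitz, and so is its action on symmetric matrices in the Frobenius norm;
- the log-determinant has gradient of norm $O(\sqrt p)$.

The law of $\Xi_\ell$ does not depend on $V$. Gaussian concentration therefore gives, for some $a>0$,
$$\mathbb P\big(|\Xi_\ell-\mathbb E\Xi_\ell|>\delta p/2\big)\le2e^{-ap^2}.$$

Let $\overline L_\ell$ be the expression (2.1) for $D_\ell$ with its first log-determinant replaced by $\mathbb E\Xi_\ell$. It is a function of the sample eigenvalues, and
$$\mathbb P\big(\mathcal E_n\cap\{|L_\alpha(\Sigma,D_\ell)-\overline L_\ell|>\delta\}\big)\le2e^{-ap^2}.$$
Every $L_\alpha(\Sigma,D_\ell)$ is at least the FSOPT loss. By Theorem 5.1 and a union bound, the $Y$-measurable event
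$$\mathcal E_n':=\mathcal E_n\cap\Big\{\min_{\ell\in\mathcal I}\overline L_\ell\ge J-2\delta\Big\}$$
has probability tending to one. Since $L_\alpha\ge0$,
$$
\mathbb E\big[\mathbb 1_{\mathcal E_n'}e^{-pL_\alpha(\Sigma,D_\ell)/2}\big]\le e^{-p(J-3\delta)/2}+2e^{-ap^2}.
$$
Substituting in (D.2),
$$
\mathbb E\big[\mathbb 1_{\mathcal E_n'}e^{-pL_\alpha(\Sigma,\widehat q_n)/2}\big]\le\exp\Big\{-\frac p2\big(J-3\delta-2C_1\sqrt\delta-o(1)\big)\Big\}.
$$
Choose $\delta$ with $3\delta+2C_1\sqrt\delta<\epsilon$ and apply Markov's inequality. ■
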